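# Minimax estimation in the generalised newsvendor model with log-concave demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalised newsvendor model, shortage and excess are both charged at the $m$-th power, and the optimal order quantity is estimated by solving the sample first order condition. We determine how far this estimator can be improved when demand has an unknown log-concave density. The minimax mean square error, relative to the variance of demand, is found up to universal constants for all sample sizes $n\ge3$, integer severities $m\ge2$ and cost ratios. This rate is attained by solving the same equation after deleting the smallest and largest observations. Sharper results hold for a fixed cost ratio as $m\to\infty$. Any fixed accuracy then takes $(3.591\ldots+o(1))^m$ observations. In the critical window around this threshold we find the exact limit of the minimax risk, which is one quarter of the worst-case risk of the original estimator. In a range of larger sample sizes, the original estimator is suboptimal by a power of $n$.

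## 1 Introduction

A newsvendor chooses an order quantity before seeing demand, and pays for the resulting shortage or excess. When large mismatches are especially harmful, linear costs are inadequate. Gerchak and Wang (1997), for example, studied convex shortage costs. Ghosh and Mukhoti (2021) charged both mismatches at a common power $m$, called the severity, and left the demand distribution unspecified. They proposed a non-parametric estimator of the optimal order and studied its existence and strong consistency. In their simulations, high severity was favourable to the mean square error (MSE) under uniform demand and unfavourable under exponential demand. This raises the question of how much of the deterioration is due to the estimator, and how much is unavoidable.

Finite sample questions of this kind are well understood for linear costs. Levi et al. (2015) bounded the relative regret of sample average approximation, including a uniform bound for log-concave demand. Besbes and Mouchtaki (2023) found its exact worst-case relative regret, as well as a minimax policy. For power costs, the optimal order is an $L^m$-quantile (Chen, 1996). With equal unit costs it is a power mean, for which Cohen-Addad et al. (2021) and Woodruff and Yasuda (2024) showed that relative cost error $\varepsilon$ takes about $\varepsilon^{1-m}$ samples when $m>2$. Those bounds concern arbitrary distributions at a fixed power. They do not determine the effect of severity on regular demand distributions.

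Growing powers have been studied for particular statistics. Ben Arous et al. (2005) found separate thresholds for the law of large numbers and the central limit theorem for sums of random exponentials. Angeletti et al. (2011) studied the order beyond which sample moments fail. Kao et al. (2023) used growing powers to estimate a centre of symmetry, a target which does not move with the power. We know of no minimax result for $L^m$-quantiles that is uniform in $m$.

In this paper we give such a result for log-concave demand, a class containing both distributions simulated by Ghosh and Mukhoti. We make three contributions.

1. We determine the minimax MSE, relative to the variance, up to universal constants, simultaneously in $n\ge3$, $m\ge2$ and the cost ratio. Deleting the two extreme observations attains this rate (Theorems 3.3 and 3.5).
2. Let $w=0.27846\ldots$ solve $we^w=1/e$. Fix the cost ratio and let $m\to\infty$. If $(\log n)/m$ converges to a point of $(1+w,2+w)$, the original estimator is suboptimal by a power of $n$ (Theorem 4.1).
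3. In the same limit, with $\log n=(1+w)m+\nu\sqrt m+o(\sqrt m)$, the minimax risk converges to
$$\frac14\Big(\frac{w}{1+w}\log\Phi(\nu)\Big)^2,$$
where $\Phi$ is the standard normal distribution function. The worst-case risk of the original estimator converges to four times this value (Theorem 4.3).

Several of our tools have a history. Comparison with the exponential law goes back to Barlow et al. (1963) and van Zwet (1964). The constant $w$ appears in the sharp moment comparison of Murawski (2022), whose proof also bounds the $L^m$-centre of the exponential law. Deleting finitely many extreme terms of a sum was studied by Mori (1976), and Lugosi and Mendelson (2021) proved optimal deviation bounds for trimmed means.

## 2 Symmetric Generalised Newsvendor Problem with Log-concave Demand

Let $m\ge2$ be an integer and put $k=m-1$. An order $Q$ facing demand $X$ costs
$$C_e(Q-X)_+^m+C_s(X-Q)_+^m,\qquad \lambda=C_e/C_s\in(0,\infty).$$
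Let $\mathcal L$ be the class of distributions on $[0,\infty)$ with a log-concave density. We write $G$, $g$ and $\sigma^2$ for the distribution function, density and variance of $X$. Also, $\bar G=1-G$, and $I$ is the interior of the support. Define
$$\psi(u)=u_+^k-\lambda(-u)_+^k,\qquad A(x)=E(X-x)_+^k,\qquad B(x)=\lambda E(x-X)_+^k,\qquad S=\log(B/A).$$
The optimal order $Q^*$ is the unique solution of $E\psi(X-x)=0$, or equivalently of $S(x)=0$. Throughout, $c$ and $C$ denote positive universal constants which may change from line to line.

Let $\xi$ be an $Exp(1)$ variable and $J(x)=\int_0^xy^ke^y\,dy$. For demand $\xi$ and $x\ge0$ we have $A(x)=k!\,e^{-x}$ and $B(x)=\lambda e^{-x}J(x)$. Define $q=q(m,\lambda)$ by
$$\min(\lambda,1/\lambda)\,J(q)=k!. \tag{1}$$
When $\lambda\le1$, exponential demand has $Q^*=q$ and $e^{S(x)}=J(x)/J(q)$.

**Lemma 2.1.** *For $x>0$ we have $1+k/x\le J'(x)/J(x)\le1+m/x$. Further, $q\ge wm>m/4$, so that $J'/J\le9$ on $[q/2,\infty)$. For fixed $\lambda$, $q=wm+O(\log m)$.*

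*Proof.* The first claim follows from
$$J'(x)=\int_0^x(1+k/y)y^ke^y\,dy,\qquad xJ'(x)=\int_0^x(m+y)y^ke^y\,dy.$$
Since $k!\le J(q)\le q^me^q/m$, we have $q^me^q\ge(m/e)^m$, and so $q\ge wm$. Hence $J(q)$ is within a constant factor of $q^ke^q$. For fixed $\lambda$, Stirling's formula now gives $q/k+\log(q/k)=-1+O(m^{-1}\log m)$. The function $u+\log u$ has slope at least one and equals $-1$ at $w$, which proves the last claim. ∎

We use the following standard facts (Prékopa, 1973; Lovász and Vempala, 2007). If $g$ is log-concave on $\mathbb R$, then so are $G$, $\bar G$ and $B$. Thus the hazard rate $\alpha=g/\bar G$ is non-decreasing and $g/G$ is non-increasing. The function $H=-\log\bar G$ is convex, and $H(X)$ is $Exp(1)$. If $\sigma=1$, then $1/\sqrt{12}\le\sup g\le1$.

**Lemma 2.2.** *Every log-concave law on $\mathbb R$ with $\sigma=1$ has the following properties.*

- **P1.** *On $I$, $-A'/A\ge g/\bar G$ and $B'/B\ge g/G$. Moreover, $S'\ge(\log(G/\bar G))'\ge1/4$.*
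- **P2.** *$\min\{G(Q^*),\bar G(Q^*)\}\ge e^{-q}$.*
- **P3.** *For every real $s$ there is a unique $x_s\in I$ with $S(x_s)=s$. It satisfies $|x_s-Q^*|\le4|s|$. Between $Q^*$ and $x_s$, each of $\log G$ and $\log\bar G$ changes by at most $|s|$.*

*Proof.* We have
$$-A'(x)=\int_0^\infty ky^{k-1}g(x+y)\,dy\ge\alpha(x)\int_0^\infty ky^{k-1}\bar G(x+y)\,dy=\alpha(x)A(x).$$
The bound for $B$ is symmetric. By monotonicity, $g(y)\le g(x)/\bar G(x)$ for $y\le x$, and $g(y)\le g(x)/G(x)$ for $y\ge x$. Hence $g/G+g/\bar G\ge\sup g\ge1/4$. This proves P1. Property P3 follows by integration, since $\log(G/\bar G)$ maps $I$ onto $\mathbb R$.

For P2, put $z=H(Q^*)$. Convexity gives $H(X)-z\ge\alpha(Q^*)(X-Q^*)$. As $\psi$ is increasing and positively homogeneous, $E\psi(\xi-z)\ge0$. Therefore $\lambda J(z)\le k!$, and $z\le q$. Reflecting $X$ replaces $\lambda$ by $1/\lambda$ and gives the other bound. ∎

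For $m=2$ and $\lambda=1$ we have $q=1$. Then P2 is Grünbaum's inequality: each side of the mean has probability at least $1/e$.

## 3 Minimax estimation of the optimal order quantity

Let $X_1,\dots,X_n$, $n\ge3$, be independent uncensored observations, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. Define $\hat Q$ and $\tilde Q$ by
$$\sum_{i=1}^n\psi(X_i-\hat Q)=0,\qquad \sum_{i=2}^{n-1}\psi(X_{(i)}-\tilde Q)=0. \tag{2}$$
The first equation is that of Ghosh and Mukhoti, with denominators cleared. Since $\psi$ is continuous and strictly increasing, each equation has exactly one root, and it lies in $[X_{(1)},X_{(n)}]$.

For an estimator $Q_n$, put
$$\mathcal R(Q_n)=\sup_{G\in\mathcal L}\frac{E_G(Q_n-Q^*)^2}{\sigma^2},\qquad \mathcal R^*=\inf_{Q_n}\mathcal R(Q_n).$$

To describe the rate, let $\Gamma$ have the gamma density $f(y)=y^ke^{-y}/k!$, with mean and variance $m$. Note that $f\le1$ and $\sup f=O(m^{-1/2})$. Set
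$$L=\log n,\qquad \ell=L-q,\qquad d=(m-\ell)_+,\qquad \bar r=1+\min(d,d^2/m),$$
$$\tau(y)=e^{-\ell}y_+^k/k!,\qquad b=P(\Gamma>\ell),\qquad v=\big(E[\tau(\Gamma);\,\Gamma\le\ell]\big)^{1/2}.$$
We shall prove that $\mathcal R^*$ is of order $r^2$, where
$$r=\begin{cases}\bar r,&\ell<m,\\ b+v,&\ell\ge m.\end{cases} \tag{3}$$

Two reductions apply in this section and the next.

*Upper bounds* are proved for all log-concave laws on $\mathbb R$. Our estimators are location and scale equivariant, and reflection leaves $q$ unchanged. We may therefore take $\sigma=1$ and reflect when convenient.

*Lower bounds* are proved for $\lambda\le1$, using one or two laws in $\mathcal L$. Condition these laws on $[0,M]$ and let $M\to\infty$ with $n,m$ fixed. The optimal orders and variances converge, and the sample laws converge in total variation. By Fatou's lemma, the limit inferior of the MSE of $\hat Q$ or $\tilde Q$ is at least its value under the original law. Thus the lower bounds hold already for compactly supported demand, and the map $x\mapsto M-x$ transfers them to $\lambda>1$.

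### 3.1 Properties of the estimating function

For $x\in I$, define
$$Y=\frac{(X-x)_+^k}{A(x)},\qquad Y'=\frac{\lambda(x-X)_+^k}{B(x)},\qquad Z=e^{S(x)}Y'.$$
Then $EY=EY'=1$ and $\psi(X-x)/A(x)=Y-Z$. A subscript $i$ denotes evaluation at $X_i$, and a bar over a random variable denotes its sample average. In particular, $\hat Q>x$ exactly when $\bar Y>\bar Z$.

For exponential demand at the point $z\ge0$, the variable $Y$ is $\Lambda_z=e^z(\xi-z)_+^k/k!$. For every non-negative function $\chi$,
$$E[\Lambda_z\,\chi(\xi-z)]=E\chi(\Gamma). \tag{4}$$
Also, $\Lambda_q=n\tau(\xi-q)$. The next lemma is an instance of the cut criterion of Karlin and Novikoff (1963).

**Lemma 3.1.** *Let $\phi$ be convex and Lipschitz on $[0,\infty)$. If $\bar G(x)\ge e^{-z}$, then $E\phi(Y)\le E\phi(\Lambda_z)$. If $G(x)\ge e^{-z}$, the same holds for $Y'$.*

*Proof.* For $u\ge0$, $\log P(Y>u^k)$ is concave in $u$, while $\log P(\Lambda_z>u^k)$ is affine. Their difference is non-negative at zero. Hence $D(t)=P(Y>t)-P(\Lambda_z>t)$ changes sign at most once, from positive to negative. The means agree, so $\int_0^\infty D=0$. Either $D$ vanishes, or it changes sign at some $t_0$, and then
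$$E\phi(Y)-E\phi(\Lambda_z)=\int_0^\infty(\phi'(t)-\phi'(t_0))D(t)\,dt\le0,$$
with right derivatives. The claim for $Y'$ follows by reflection. ∎

We also need the bound
$$P(\Gamma\le y)\ge\exp\{-C(1+(m-y)_+^2/m)\},\qquad y\ge m/4. \tag{5}$$
Indeed, Stirling's formula gives $f(u)\ge cm^{-1/2}e^{-4(m-u)^2/m}$ on $[m/8,m]$. Integrating over the interval of length $\sqrt m/8$ ending at $\min(y,m)$ proves (5).

**Lemma 3.2.** *There is a universal $C_0$ such that, for every log-concave law with $\sigma=1$ and every $h\ge C_0\bar r$,*
$$P(|\tilde Q-Q^*|>h)\le10e^{-h/8}.$$
*The same bound holds for $\hat Q$.*

*Proof.* It suffices to bound the probability that the root is below $x=Q^*-h$ by $5e^{-h/8}$. This probability is zero unless $x\in I$. By P1 and P2,
$$G(x)/\bar G(x)\le e^{q-h/4}. \tag{6}$$
If $h\ge8(L+q)$, the union bound $nG(x)\le e^{-h/8}$ suffices.

Assume $h<8(L+q)$ and $C_0\ge48$. Then $L>(q+m)/2$. Otherwise $d\ge(q+m)/2$, so $\bar r\ge(q+m)/4$ and $8(L+q)\le48\bar r\le h$. It follows that $m<2L$ and $h<24L$. Take $C_0$ large enough that $\log(2h)\le h/48$, which is less than $L/2$.

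Put
$$z=\log2+(q-h/4)_+,\qquad y=L-z-\log h=\min(L,\ell+h/4)-\log(2h).$$
By (6), $\bar G(x)\ge e^{-z}$. We check that $y\ge m/4$. First, $L-\log(2h)\ge L/2>m/4$. Second,
$$\ell+h/4-\log(2h)\ge m-d+h/8\ge m/2,$$
because $d>m/2$ implies $h\ge24d$.

Also, $(m-y)_+\le\min(m,d)+\log(2h)$. Hence $(m-y)_+^2/m\le2\bar r+\log^2(2h)$. For $C_0$ large enough, (5) gives $P(\Gamma\le y)\ge e^{-h/8}$.

Let $T=e^zy^k/k!$ and $\mu=E\min(Y,T)$. By Lemma 3.1 and (4),
$$\mu\ge E\min(\Lambda_z,T)=P(\Gamma\le y)+Th/n.$$
Thus $\mu\ge e^{-h/8}$ and $n\mu/T\ge h$. The multiplicative Chernoff bound gives
$$P\Big(\sum_i\min(Y_i,T)\le n\mu/2\Big)\le e^{-n\mu/(8T)}\le e^{-h/8}.$$
Outside this event, the sum of the $Y_i$ exceeds $n\mu/2-2T\ge n\mu/4$, even after any two terms are deleted.

Finally, $EZ\le e^{-h/4}$ by P1, so $P(\sum_iZ_i\ge n\mu/4)\le4e^{-h/8}$. Outside the two exceptional events, both estimating functions are positive at $x$, and both roots exceed $x$. ∎

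### 3.2 Solution of the trimmed estimating equation

The gain from deleting one observation comes from the following inequality. If $a_1,\dots,a_n\ge0$ have sum $\Sigma$ and maximum $M$, then
$$(\Sigma-M)^2\le\Sigma^2-\Sigma M\le\sum_{i\ne j}a_ia_j. \tag{7}$$
For independent and identically distributed $a_i$, the right side has mean at most $n^2(Ea_1)^2$. A first moment therefore controls the second moment of the trimmed sum.

**Theorem 3.3.** *For all $n\ge3$, $m\ge2$ and $\lambda>0$, we have $\mathcal R(\tilde Q)\le Cr^2$.*

*Proof.* Lemma 3.2 gives $\mathcal R(\tilde Q)\le C\bar r^2$. This suffices unless $\ell\ge m$ and $r<1/100$, which we now assume. Put $T=nr$ and
$$\phi_T(t)=\min(t,T)^2+2T(t-T)_+. \tag{8}$$
This function is convex and at most $\min(t^2,2Tt)$. Splitting at $\xi-q=\ell$ and using (4), we obtain
$$E\phi_T(\Lambda_q)\le nv^2+2Tb\le2nr^2.$$

Fix $x=Q^*-h\in I$ with $h\ge0$, and let $s=-S(x)\ge h/4$. By P2 and P3, $\bar G(x)\ge e^{-q}$ and $G(x)\ge e^{-q-s}$. Lemma 3.1 and the memoryless property of $\xi$ give
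$$E\phi_T(Y)\le2nr^2,\qquad E\phi_T(Z)\le E\phi_T(e^{-s}\Lambda_{q+s})=e^{-s}E\phi_T(\Lambda_q)\le2nr^2e^{-s}.$$
Hence $U=\min(Y,T)$ and $V=\min(Z,T)$ satisfy
$$EU\ge1-r,\qquad EU^2\le2nr^2,\qquad EV\le e^{-s},\qquad EV^2\le2nr^2e^{-s},$$
and $E(Z-T)_+\le re^{-s}$.

Let $N_1=|\bar U-EU|$ and $N_2=|\bar V-EV|$. Expanding the fourth moment gives
$$EN_j^4\le3(2r^2)^2+T^2\cdot2nr^2/n^3=14r^4\quad(j=1,2),\qquad EN_2^2\le2r^2e^{-s}.$$
Let $nW_x$ be the sum of the $(Z_i-T)_+$ with the largest term deleted. That term belongs to $X_{(1)}$. By (7), $EW_x^2\le r^2e^{-2s}$. Since $Z=\lambda(x-X)_+^k/A(x)$ is non-decreasing in $x$, we also have $W_x\le W_{Q^*}$.

If $\tilde Q<x$, then $\bar U-2r<\bar V+W_x$, and so
$$N_1+N_2+W_x>1-e^{-s}-3r. \tag{9}$$
For $48r\le h\le4$, the right side is at least $h/16$. Therefore
$$P(\tilde Q<Q^*-h)\le Cr^4/h^4+P(W_{Q^*}>h/48).$$
For $h>4$, the right side of (9) exceeds $1/2$, so the probability is at most $Cr^4+Cr^2e^{-h/4}$. It is also at most $Ce^{-h/8}$, by Lemma 3.2 with $\bar r=1$. Since $\min(r^4,e^{-h/8})\le r^2e^{-h/16}$, it is at most $Cr^2e^{-h/16}$.

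Integrating against $2h\,dh$ yields
$$E(Q^*-\tilde Q)_+^2\le(48r)^2+Cr^2+48^2EW_{Q^*}^2\le Cr^2.$$
Reflection completes the proof. ∎

### 3.3 Lower bound for all estimators

We first state Le Cam's two-point bound (see Tsybakov, 2009, Chapter 2).

**Lemma 3.4.** *Let the parameter values attached to densities $g_0,g_1$ differ by $h$. Under at least one of them, any estimator based on $n$ observations has MSE at least*
$$\frac{h^2}4\int\min(g_0^{\otimes n},g_1^{\otimes n})\ \ge\ \frac{h^2}8\Big(\int\sqrt{g_0g_1}\Big)^{2n}.$$

**Theorem 3.5.** *For all $n\ge3$, $m\ge2$ and $\lambda>0$, we have $\mathcal R^*\ge cr^2$.*

*Proof.* Let $\lambda\le1$. On $[0,\infty)$ take $g_0(x)=e^{-x}$ and $g_1(x)\propto e^{-x}\omega(x)$. Below we choose a non-increasing log-concave $\omega$, with values in $[0,1]$, such that
$$E(1-\omega(\xi))^2\le2/n. \tag{10}$$
The law $g_1$ is then log-concave with hazard rate at least one. It is thus a 1-Lipschitz image of $\xi$, and has variance at most one. Moreover,
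$$\Big(\int\sqrt{g_0g_1}\Big)^2=\frac{(E\sqrt\omega)^2}{E\omega}\ge2E\sqrt\omega-E\omega=1-E(1-\sqrt\omega)^2\ge1-\frac2n.$$
Write $q-h$ for the optimal order under $g_1$. As $(1-2/n)^n\ge1/27$, Lemma 3.4 gives $\mathcal R^*\ge h^2/216$. It remains to arrange that $h\ge cr$.

*Case I: $\ell\ge m$.* Put $\theta=1/\max(v,\tau(\ell))$ and
$$\omega(x)=\big(1-\theta\tau(x-q)\big)\,\mathbb I(x\le L).$$
This is non-negative, non-increasing and concave on $[0,L]$. By (4), $nE(1-\omega)^2=1+\theta^2v^2\le2$, so (10) holds. Let
$$\eta=E[\Lambda_q(1-\omega(\xi))]=b+\theta v^2\le1.$$
If $v\ge\tau(\ell)$, then $\eta=r$. Otherwise $v<\tau(\ell)=f(\ell)\le b$. In both cases $\eta\ge r/2$.

Let $A,B$ refer to $g_0$. For $x\le q$, weighting by $\omega$ leaves $B(x)$ unchanged and reduces $A(x)$ by at least $\eta A(q)$. Hence $h>0$, and the first order condition for $g_1$ gives
$$J(q-h)/J(q)\le1-\eta e^{-h}.$$
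If $h\le1/4$, the left side is at least $1-9h$ by Lemma 2.1, so $h\ge\eta/12$. This inequality also holds when $h>1/4$.

*Case II: $\ell<m$.* Take $\omega(x)=\mathbb I(x\le L)$, which satisfies (10). The optimum lies in $(0,L)$, and its first order condition is
$$J(q-h)/J(q)=P(\Gamma\le\ell+h). \tag{11}$$
In particular, $h>0$ and $\ell+h=m-d+h>0$. If $h\le1/4$, Grünbaum's inequality and $f\le1$ give $1-9h\le1-1/e+h$. Thus $h\ge1/(10e)$ in all cases.

We finally show that $h\ge c\min(d,d^2/m)$. This is clear if $h\ge d/2$, so suppose $h<d/2$, which forces $d<2m$. If $h\ge q/2$, then $h>m/8>d/16$. Otherwise, Lemma 2.1, (11) and the Chernoff bound for $\Gamma$ give
$$e^{-9h}\le P(\Gamma\le m-d/2)\le e^{-d^2/(8m)},$$
so $h\ge d^2/(72m)$. ∎

**Corollary 3.5.1.** *For all $n\ge3$, $m\ge2$ and $\lambda>0$,*
$$cr^2\le\mathcal R^*\le\mathcal R(\tilde Q)\le Cr^2.$$
*If $n\ge e^{q+2m}$, both risks are within universal constant factors of $\binom{2k}{k}e^q/n$.*

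*Proof.* Only the last claim is left. We have $v^2=\binom{2k}{k}e^{-\ell}P(\Gamma'\le\ell)$, where $\Gamma'$ is gamma with shape $2k+1$. For $\ell\ge2m$, this probability is at least $1/e$. Also, $(\log f)'\le-1/2$ beyond $\ell$, so $b^2\le4f(\ell)^2\le4\binom{2k}{k}e^{-\ell}$. ∎

## 4 Estimation under high severity

In this section $\lambda$ is fixed, $m\to\infty$, and $n$ depends on $m$. By Lemma 2.1, the threshold $\ell=m$ in (3) corresponds to $\log n=(1+w)m+O(\log m)$. If $(\log n)/m$ converges to a limit below $1+w$, Corollary 3.5.1 shows that $\mathcal R^*$ has order $m^2$. We now study sample sizes above and at the threshold.

### 4.1 Sample sizes above the threshold

**Theorem 4.1.** *Fix $\lambda$, and suppose $(\log n)/m\to w+t$ with $1<t<\infty$. Put $\Psi_t(y)=2\log y+2-t-y$. Then*
$$\lim\frac{\log\mathcal R^*}m=\lim\frac{\log\mathcal R(\tilde Q)}m=\Psi_t(\min(2,t)),\qquad \lim\frac{\log\mathcal R(\hat Q)}m=\Psi_t(\min(2,e^{t-1})).$$
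*In particular, for $1<t<2$ the ratio $\mathcal R(\hat Q)/\mathcal R^*$ grows as a positive power of $n$.*

*Proof.* We have $\ell/m\to t$. Stirling's formula gives, locally uniformly in $y>0$,
$$m^{-1}\log f(my)\to\log y+1-y,\qquad m^{-1}\log\tau(my)\to\log y+1-t.$$
The sum of these limits is $\Psi_t(y)$, which increases strictly on $(0,2]$ and then decreases. By Laplace's method, $b^2$ has exponent $\Psi_t(t)$ and $v^2$ has exponent $\Psi_t(\min(2,t))$. The first claim follows from Corollary 3.5.1.

Put $y_*=\min(2,e^{t-1})$ and $\gamma=E\min(\tau(\Gamma),1)$. In the same way, $m^{-1}\log\gamma\to\Psi_t(y_*)<0$.

*Upper bound for $\hat Q$.* At $x=x_s$ with $|s|\le1$, Lemma 3.1 applies to both $Y$ and $Y'$ with $z=q+1$. Taking $T=n$ in (8), we find
$$E\phi_n(\Lambda_{q+1})\le2nE\min(e\tau(\Gamma),1)\le6n\gamma.$$
Hence $E\min(Y,n)^2\le6n\gamma$ and $E(Y-n)_+\le3\gamma$, and likewise for $Y'$. Apply Chebyshev's inequality to the truncated parts and Markov's inequality to the remainders. This gives
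$$P(|\bar Y-1|>a)+P(|\bar Y'-1|>a)\le C\gamma/a^2,\qquad0<a\le1. \tag{12}$$
The estimating function at $x_s$ has the sign of $\bar Y-e^s\bar Y'$. Using (12) at $x_{\pm s}$ with $a=s/4$, together with P3, we obtain
$$P(|\hat Q-Q^*|>4s)\le C\gamma/s^2,\qquad0<s\le1.$$
Combining this with Lemma 3.2 and integrating gives $\mathcal R(\hat Q)\le C\gamma\log^2(e/\gamma)$.

*Lower bound for $\hat Q$.* For $t\ge2$ this follows from the first claim. Let $1<t<2$, so that $y_*>t$. Take $\lambda\le1$ and $Exp(1)$ demand. Put $a=\min(\tau(my_*),1)$ and $x=x_{a/4}$. By Lemma 2.1, $q+a/36\le x\le q+1$.

Call an observation large if it exceeds $x+my_*$, and let $p=e^{-x-my_*}$ be the probability of this event. A large observation has $Y_i\ge na$ and $Y_i'=0$. Both $np$ and $\gamma/a^2$ have exponent $t-y_*<0$, while $na\to\infty$.

Fix $i$. With probability tending to one, no other observation is large and
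$$\frac1n\sum_{j\ne i}Y_j\ge1-\frac a8,\qquad\frac1n\sum_{j\ne i}Y_j'\le1+\frac a8.$$
Here we use the proof of (12) for $n-1$ terms. If, independently, $X_i$ is large, then
$$\bar Y-e^{a/4}\bar Y'\ge1+7a/8-e^{3a/8}>0,$$
and so $\hat Q>x$. These events are disjoint for different $i$. Therefore
$$E(\hat Q-q)^2\ge(1-o(1))\,np\,(a/36)^2,$$
and the right side has exponent $\Psi_t(y_*)$. ∎

As $t\downarrow1$, the minimax exponent is asymptotic to $-(t-1)^2$, whereas that of $\hat Q$ is asymptotic to $-(t-1)^2/2$. Thus, just above the threshold, deleting two observations almost doubles the exponential rate at which the worst-case MSE vanishes.

### 4.2 Sample sizes at the threshold

We begin with a weak law for the estimating function. The distribution and the point $x$ may vary with $m$.

**Lemma 4.2.** *Let $G$ be a log-concave law, $x\in I$ and $y=\log(n\bar G(x))$. If $\liminf y/m\ge1$, then*
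$$\max_iY_i=o_P(n),\qquad P(\Gamma\le y)-o_P(1)\le\bar Y\le1+o_P(1).$$
*For $Exp(1)$ demand, $\bar Y=P(\Gamma\le y)+o_P(1)$. The displayed bounds also hold for $Y'$, with $G(x)$ in place of $\bar G(x)$.*

*Proof.* Fix $\delta>0$ and let $p=P(Y>\delta n)\le1/(\delta n)$. If $p>0$, log-concavity of $\bar G$ gives, for $0\le\theta\le1$,
$$P(Y>\theta^k\delta n)\ge\bar G(x)^{1-\theta}p^\theta\ge p\,(\delta e^y)^{1-\theta}.$$
Integrating and substituting $\theta=1-u/k$, we get
$$1=EY\ge\delta np\int_0^k(1-u/k)^{k-1}e^{u(y+\log\delta)/k}\,du.$$
For each fixed $u$, the integrand has limit inferior at least one. By Fatou's lemma the integral tends to infinity. Hence $np\to0$, which proves the claim about the maximum.

The average of the $\min(Y_i,\delta n)$ has mean at most one and variance at most $\delta$. Since $\delta$ is arbitrary, $\bar Y\le1+o_P(1)$. Next, take $T=nf(y)$. By Lemma 3.1 with $z=H(x)$, the average of the $\min(Y_i,T)$ has mean at least $P(\Gamma\le y)$. Its variance is at most $f(y)\to0$. This proves the lower bound.

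For exponential demand, with probability tending to one, $\bar Y$ equals the average of $Y_i\,\mathbb I(X_i\le L+\log m)$. That average is non-negative, and its mean is $P(\Gamma\le y+\log m)=P(\Gamma\le y)+o(1)$. Together with the lower bound, this gives the stated convergence. The claim for $Y'$ follows by reflection. ∎

**Theorem 4.3.** *Fix $\lambda>0$ and $\nu\in\mathbb R$, and suppose $\log n=(1+w)m+\nu\sqrt m+o(\sqrt m)$. Put*
$$\Delta=\frac w{1+w}\log\frac1{\Phi(\nu)}.$$
*Then $\mathcal R^*\to\Delta^2/4$, while $\mathcal R(\hat Q)$ and $\mathcal R(\tilde Q)$ converge to $\Delta^2$. The minimax limit is attained by*
$$Q^\dagger=\tilde Q+\tfrac12\Delta\,\hat\sigma\,\operatorname{sgn}(\tilde Q-\bar X),$$
*where $\hat\sigma$ is the sample standard deviation.*

*Proof.* By Lemma 2.1 and the central limit theorem, $P(\Gamma\le\ell+o(\sqrt m))\to\Phi(\nu)$. Also, $J'/J\to1+1/w$ uniformly within any fixed distance of $q$.

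*Lower bounds.* Let $\lambda\le1$. Compare $Exp(1)$ with the same law conditioned on $[0,L+\log m]$. The overlap of the two sample densities in Lemma 3.4 is $(1-1/(nm))^n\to1$. As in (11), the difference $h>0$ between their optimal orders satisfies
$$J(q-h)/J(q)=P(\Gamma\le\ell+\log m+h).$$
The left side is at most $e^{-h}$ and the right side is at least $\Phi(\nu)-o(1)$, so $h$ is bounded. It follows that $e^{-(1+1/w)h}\to\Phi(\nu)$, that is, $h\to\Delta$. Both variances are at most one, so $\liminf\mathcal R^*\ge\Delta^2/4$.

Let $Q_n$ denote either $\hat Q$ or $\tilde Q$. Under $Exp(1)$, Lemma 4.2 gives $\bar Y\to\Phi(\nu)$ and $\bar Y'\to1$ in probability at $x_s$, for each fixed $s$. Deleting two terms changes neither limit. Thus $S(Q_n)\to\log\Phi(\nu)$ and $Q_n-q\to-\Delta$ in probability. Hence $\liminf\mathcal R(Q_n)\ge\Delta^2$.

*Upper bounds.* Take any sequence of log-concave laws with variance one and median zero. Put $\zeta=H(Q^*)\le q$. By reflecting and passing to subsequences, we may assume that $Q^*\ge0$ and that $\zeta/m$ converges to a limit at most $w$.

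For fixed $s$, Lemma 4.2 applies at $x_s$, by P3. Since $G(Q^*)\ge1/2$, it gives $\bar Y'\to1$ in probability. If $\lim\zeta/m<w$, then also $\bar Y\to1$. In that case $S(Q_n)\to0$, and $Q_n-Q^*\to0$ in probability.

Suppose instead that $\zeta/m\to w$. Then Lemma 4.2 gives
$$\log\Phi(\nu)-o_P(1)\le S(Q_n)\le o_P(1). \tag{13}$$
We show that, just below $Q^*$, the slope of $S$ is asymptotically at least its value for exponential demand.

Write $\alpha_*=\alpha(Q^*)$ and $\beta=(B(Q^*)/\lambda)^{1/k}$. Convexity of $H$ gives
$$A(Q^*)\le e^{-\zeta}k!\,\alpha_*^{-k},\qquad\alpha_*Q^*\ge\zeta-\log2.$$
Also, $G(-1/4)\ge1/4$, because $g\le1$. Using $A(Q^*)=B(Q^*)$ and $e^{-1-w}=w$, we obtain
$$4^{-1/k}\big(Q^*+\tfrac14\big)\le\beta\le(1+o(1))\frac{wk}{\alpha_*}\le(1+o(1))\,Q^*.$$
Consequently,
$$Q^*\to\infty,\qquad\beta\sim Q^*\sim wk/\alpha_*. \tag{14}$$

Let $x\in[Q^*-\Delta-1,Q^*]$. The function $\min(H,H(x))$ is $\alpha(x)$-Lipschitz, and $H(x)\ge x/4\to\infty$ by P1. Since $X$ has variance one,
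$$\alpha(x)^2\ge\operatorname{Var}\min(\xi,H(x))\to1$$
uniformly on this interval. Thus $-A'/A\ge1-o(1)$ there, and $Q^*\le(1+o(1))wk$ by (14).

For fixed $\eta>0$, we have $B((1+\eta)Q^*)\ge\frac\lambda2((1+\eta)Q^*)^k$. Log-concavity of $B$ and (14) therefore give
$$\frac{B'(x)}{B(x)}\ge\frac{\log B((1+\eta)Q^*)-\log B(Q^*)}{\eta Q^*}\ge\frac{\log(1+\eta)}{\eta w}-o(1).$$
Letting $\eta\downarrow0$ shows that $S'\ge1+1/w-o(1)$ on $[Q^*-\Delta-1,Q^*]$. By (13) and P3,
$$-\Delta-o_P(1)\le Q_n-Q^*\le o_P(1).$$
Since $Q^*\to\infty$ and $\bar X=O_P(1)$, the sign in $Q^\dagger$ is positive with probability tending to one.

The tail bounds implied by P1 control the fourth moment of $X$ uniformly, so $\hat\sigma\to1$ in $L^4$. In both cases we have now shown that
$$|Q_n-Q^*|\le\Delta+o_P(1),\qquad|Q^\dagger-Q^*|\le\Delta/2+o_P(1).$$
Finally, $d=O(\sqrt m)$, so $\bar r$ is bounded. Lemma 3.2 makes the squared errors uniformly integrable, and the upper bounds follow. ∎

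**Corollary 4.3.1.** *Fix $\lambda,\varepsilon>0$, and let $n_\varepsilon$ be the least $n\ge3$ with $\mathcal R^*\le\varepsilon^2$. As $m\to\infty$,*
$$\log n_\varepsilon=(1+w)m+\sqrt m\;\Phi^{-1}\big(e^{-2\varepsilon(1+1/w)}\big)+o(\sqrt m).$$
*In particular, $n_\varepsilon^{1/m}\to e^{1+w}=1/w=3.591\ldots$*

*Proof.* The minimax risk is non-increasing in $n$, and $\Delta$ is strictly decreasing in $\nu$. Apply Theorem 4.3 on either side of the solution of $\Delta=2\varepsilon$. ∎

## 5 Discussion

We have separated the unavoidable effect of severity from the loss caused by the choice of estimator. Over log-concave demand, at a fixed cost ratio, no method avoids a sample size exponential in $m$. The reason is visible for exponential demand. Its optimal order is close to $wm$, but that order is determined by demands near $(1+w)m$, which a smaller sample does not contain. At $m=10$, the threshold $e^{q+m}$ exceeds $3\times10^5$ for every cost ratio. The largest sample simulated by Ghosh and Mukhoti was $10^4$, which is consistent with the deterioration they observed.

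The remaining loss can be removed by simple changes. Deleting the two extreme observations gives the minimax order for all parameters, without tuning. In the critical window, a further shift gives the exact asymptotic constant.

We have not optimised the universal constants, and the sharp constants outside the critical window remain to be found. Our results also assume equal severities. With unequal powers, the effective cost ratio depends on the scale of demand, so the bound P2 would have to be replaced by one that depends on that scale.
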